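# One Shuffle Suffices for Near-Optimal Finite-Sum Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Training data are often shuffled once and then read in the same order in every epoch. The optimal complexity $\tilde O(n+\sqrt{n\kappa})$ for a sum of $n$ smooth convex functions with condition number $\kappa$, however, is attained by methods that sample independently at every step. To our knowledge, no guarantee for a single shuffle improves on the $\tilde O(n\sqrt\kappa)$ of full-batch acceleration for general smooth convex losses. We close this gap up to a subpolynomial factor. Our method reads one random permutation cyclically, evaluates at most two gradients per visit, and stores a sublogarithmic number of vectors. A variant with subpolynomially many evaluations per visit needs $\tilde O(1+\sqrt{\kappa/n})$ passes, which is optimal up to logarithms among zero-respecting methods. The main tool is a recursive form of cross-fitting, in which the control variate of each component is evaluated at a point computed without using that component's position. The results extend to composite objectives and monotone inclusions.

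## 1 Introduction

Many learning problems minimize an average of $n$ smooth convex losses. When components can be sampled independently, accelerated variance reduction needs $\tilde O(n+\sqrt{n\kappa})$ gradient evaluations (Lin et al., 2015; Allen-Zhu, 2017), and this is optimal (Woodworth and Srebro, 2016). Independent sampling requires random access to the data. Large datasets are instead commonly shuffled once, stored, and streamed repeatedly.

This *single-shuffle* model lies between two understood extremes. With an adversarial order, about $\sqrt\kappa$ passes are necessary. With fresh randomness at each step, the equivalent of $1+\sqrt{\kappa/n}$ passes suffices. Which of these rates holds when the order is random but never changes?

There are two obstacles to the faster rate. (i) Variance reduction evaluates all components at a reference point. That point depends on the components already processed, and general convex losses admit no dimension-free uniform convergence bound that controls this dependence. (ii) An ill-conditioned problem requires many passes, after which the iterate may depend on the whole permutation.

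We address the first obstacle by maintaining several reference points, built from different parts of the stream. This solves a regularized subproblem to inverse-polynomial accuracy. We address the second by randomly rounding that solution. With high probability the rounded point equals one that does not depend on the permutation, so the same order can be used again.

We obtain the following results.

1. One shuffle suffices for $n+\sqrt{n\kappa}$ gradient evaluations, up to a subpolynomial factor. No quadratic structure, Hessian regularity, similarity assumption, or relation between $n$ and $\kappa$ is needed.
2. The number of passes needed by zero-respecting methods is $\tilde\Theta(1+\sqrt{\kappa/n})$, when several evaluations per visit are allowed.
3. For strongly monotone inclusions, including saddle-point problems, one shuffle suffices for $n+\sqrt n\,\kappa$ evaluations, up to the same subpolynomial factor.

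## 2 Related Work

SVRG (Johnson and Zhang, 2013) has complexity $\tilde O(n+\kappa)$ under independent sampling. It can be accelerated by an outer proximal-point loop (Lin et al., 2015; Frostig et al., 2015), a reduction that we also use. For strongly monotone problems, independent sampling gives $\tilde O(n+\sqrt n\,\kappa)$ (Palaniappan and Bach, 2016; Alacaoglu and Malitsky, 2022).

Variance reduction also converges linearly with cyclic or shuffled access (Gürbüzbalaban et al., 2017; Ying et al., 2020). Huang et al. (2021) obtain $\tilde O(n\kappa)$ evaluations. Malinovsky et al. (2023) obtain $\tilde O(n\kappa^{3/2})$ for shuffled SVRG, and $\tilde O(n\kappa)$ when $n$ is large. In the worst case these bounds do not improve on full-batch acceleration. Emmanouilidis (2026) surveys the wider literature on shuffling.

The closest result is due to Shamir (2016), who shows that SVRG with one shuffle matches independent sampling for regularized least squares when $\kappa$ is below $n$ by logarithmic factors. That analysis uses concentration of constant Hessians. Lee et al. (2017) treat general smooth losses in a distributed setting by converting a random permutation into independent samples. Their conversion repeats earlier components out of order and stores additional copies of them, which a sequential stream does not allow.

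Two of our tools come from other areas. Cross-fitting evaluates an estimate on data that were not used to construct it (Schick, 1986; Chernozhukov et al., 2018). Randomly shifted rounding was used by Saks and Zhou (1999) to reuse random bits, and by Impagliazzo et al. (2022) to make learning algorithms replicable. Our contribution is a cross-fitted gradient estimator whose guarantee can be iterated until such rounding becomes possible.

## 3 Setup

We consider

$$
\min_{x\in\mathbb R^d}\; F(x):=\frac1n\sum_{i=1}^n f_i(x)+\psi(x),
$$

where $\psi$ is proper, closed and convex, and its proximal map is available. More generally, we seek $x^\star$ satisfying

$$
0\in \bar G(x^\star)+\partial\psi(x^\star),\qquad \bar G:=\frac1n\sum_{i=1}^nG_i .
$$

We are given $x_0$ and a bound $R\ge\|x_0-x^\star\|$ with $R>0$.

After the problem is fixed, one uniformly random permutation $\pi$ of $[n]$ is drawn. A **pass** visits positions $c=1,\dots,n$ in order. At position $c$, the algorithm may evaluate only $G_{\pi(c)}$. It need not see the index $\pi(c)$. Every pass is counted in full, even if some positions are skipped. We call the algorithm's own randomness, which is independent of $\pi$, its **coins**.

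### 3.1 Standard Assumptions

We work under either of the following assumptions, with known $0<\mu\le L$ and $\kappa:=L/\mu$.

**Assumption 1 (Minimization).** Each $f_i$ is convex and $L$-smooth on $\mathbb R^d$, $G_i=\nabla f_i$, and $F$ is $\mu$-strongly convex.

**Assumption 2 (Monotone inclusion).** Each $G_i:\mathbb R^d\to\mathbb R^d$ is monotone and $L$-Lipschitz, and $\bar G+\partial\psi$ is $\mu$-strongly monotone.

### 3.2 Held-Out Risk

Fix $\tau>0$ and a deterministic point $y$. Let $H_i(x):=G_i(x)+\tau(x-y)$, with average $\bar H$. Let $z=J(y)$ be the unique solution of

$$
0\in\bar H(z)+\partial\psi(z).
$$

Define

$$
\Delta_i(x):=H_i(x)-H_i(z),\qquad e_i(x):=\langle\Delta_i(x),x-z\rangle .
$$

Set $K=1+L/\tau$ under Assumption 1 and $K=(1+L/\tau)^2$ under Assumption 2. Then

$$
\tau\|x-z\|^2\le e_i(x)\le K\tau\|x-z\|^2,\qquad \|\Delta_i(x)\|^2\le K\tau\, e_i(x). \tag{1}
$$

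The first two inequalities hold because $H_i$ is $\tau$-strongly monotone and $(L+\tau)$-Lipschitz. The last is cocoercivity under Assumption 1. Under Assumption 2 it follows from the Lipschitz bound and the first inequality.

For a nonempty set $S$ of positions, write $H_S:=|S|^{-1}\sum_{c\in S}H_{\pi(c)}$, and define $\Delta_S$ in the same way.

**Definition 1.** A random point $p$ is *built from* $S\subsetneq[n]$ if it is a function of $\pi|_S$ and the coins. Its *held-out risk* is

$$
\mathcal R(p):=\mathbb E\,e_{\pi(c)}(p),\qquad c\notin S.
$$

By exchangeability, this value does not depend on $c$.

**Remark 1.** The average $H_{[n]\setminus S}$ is determined by $\pi|_S$, since it averages exactly the components outside $\pi(S)$. A point built from $S$ can therefore use every component, provided that those outside $S$ enter only through their average.

## 4 Convergence Result

For $\varepsilon,\delta\in(0,1)$, define the logarithmic quantity

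$$
\ell:=\log_2\!\left[n\left(\frac{216\,d\,\kappa^3\ln(4\kappa/\varepsilon)}{\delta}\right)^{2}\right].
$$

**Theorem 1.** Let $\chi=\sqrt{\kappa/n}$ under Assumption 1 and $\chi=\kappa/\sqrt n$ under Assumption 2. With probability at least $1-\delta$ over the shuffle and the coins, the method of Section 5.2 returns $x$ with $\|x-x^\star\|\le\varepsilon R$. Its cost is bounded deterministically as follows.

**Narrow schedule:** at most two evaluations per visit, $O(\sqrt\ell)$ stored vectors, and

$$
2^{O(\sqrt\ell)}\,(1+\chi)\log(2\kappa/\varepsilon)\quad\text{passes}.
$$

**Wide schedule:** $2^{O(\ell/\log\ell)}$ evaluations per visit and stored vectors, and

$$
O\big(\ell^{5/2}(1+\chi)\log(2\kappa/\varepsilon)\big)\quad\text{passes}.
$$

All proofs are in the appendix.

### 4.1 Discussion

Suppose that $d$, $\kappa$, $1/\delta$ and $\log(1/\varepsilon)$ are polynomially bounded in $n$. For minimization, the narrow schedule then uses

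$$
n^{o(1)}\,(n+\sqrt{n\kappa})\log(2/\varepsilon)
$$

gradients. For $\kappa\ge n$, this improves on full-batch acceleration by a factor $n^{1/2-o(1)}$. It is within a subpolynomial factor of the lower bound of Woodworth and Srebro (2016), which holds for all randomized algorithms, even with random access.

### 4.2 Optimality of the Number of Passes

A method is *zero-respecting* if it starts at $0$, and its queries and output use only coordinates that were nonzero in an earlier gradient. Our method has this property when $x_0=0$ and $\psi=0$. The next statement adapts the alternating chain of Arjevani and Shamir (2015). It allows any number of evaluations per visit.

**Proposition 1.** Let $\kappa>1$, and let $N\ge1$ and $1\le b\le n/2$ be integers. There is a quadratic instance of Assumption 1, with $\psi=0$, $d=4N$ and two distinguished groups of $b$ components, with the following property. If one group is read entirely before the other, then every zero-respecting method with $N$ passes satisfies

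$$
\|x-x^\star\|\ge\frac1{\sqrt2}\exp\!\left(-4N\sqrt{\frac{n}{b(\kappa-1)}}\right)\|x^\star\|.
$$

For $b=1$, every order satisfies the condition. Thus, for $\kappa\ge2$ and $\varepsilon\le1/2$, $\Omega(\sqrt{\kappa/n}\log(1/\varepsilon))$ passes are necessary, and the wide schedule is optimal up to logarithms. For $b=\lfloor n/2\rfloor$, an adversarial order forces $\Omega(\sqrt\kappa\log(1/\varepsilon))$ passes.

## 5 Cross-Fitted Variance Reduction

### 5.1 Motivation

An SVRG epoch for computing $J(y)$ processes at least $K$ components. Its output $p$ has small held-out risk, but this says little about the components that produced $p$. Their gradient errors are bounded only by a multiple of $L\|p-z\|$, and these errors may align. Since these components have weight at least $K/n$, the resulting bound on the next error is of order at least $(K^2/n)\|p-z\|$. This argument stops at $K\approx\sqrt n$, whereas the optimal rate requires $K\approx n$.

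We therefore evaluate each previously processed block at a reference point built from other blocks.

### 5.2 Proposed Algorithm

The basic step has two parameters: a block length $k$ and a number $s\ge4$.

> **Algorithm 1: Cross-fitted step**
>
> **Input:** disjoint sets of positions $S_1,\dots,S_W$ and $U=\{u_0<\dots<u_{k-1}\}$, and points $p_1,\dots,p_W$.
>
> 1. Set $S=\bigcup_aS_a$, $P=[n]\setminus S$ and $\eta=1/(sK\tau)$.
> 2. In one pass, compute the following vector, omitting terms with $S_a=\emptyset$:
> $$g=H_P(p_1)+\sum_{a=1}^W\frac{|S_a|}{n}\big[H_{S_a}(p_a)-H_P(p_a)\big].$$
> 3. In a second pass, start from $w_0=p_1$. For $t=0,\dots,k-1$, set
> $$w_{t+1}=\operatorname{prox}_{\eta\psi}\!\big(w_t-\eta[H_{\pi(u_t)}(w_t)-H_{\pi(u_t)}(p_1)+g]\big).$$
> 4. Return $w_t$ for a fresh uniform index $t\in\{0,\dots,k-1\}$, drawn in advance.

We compose this step to depth $h$, using $m$ disjoint blocks $U_1,\dots,U_m$ of $k$ consecutive positions each.

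> **Algorithm 2: Solve$(y)$**
>
> Set $p_\emptyset=y$. For a nonempty $C\subseteq[m]$, let $c^*=\max C$. Obtain $p_C$ from Algorithm 1 with $U=U_{c^*}$ and the following inputs.
>
> **Narrow schedule** ($m=2^h-1$). Split $C\setminus\{c^*\}$ into its lower and upper halves $C_1,C_2$. Use $S_a=\bigcup_{c\in C_a}U_c$, with $p_1=p_{C_2}$ and $p_2=p_{C_1}$. Evaluate the recursion depth first, starting from $C=[m]$.
>
> **Wide schedule** ($m=2h$). For each $c\in C\setminus\{c^*\}$, use the set $U_c$ with the point $p_{C\setminus\{c,c^*\}}$. For $j=1,\dots,h$, process all sets $C$ of size $2j$ during the same two passes.
>
> Return $p_{[m]}$.

For $\rho>0$ and $\xi\in[0,1)^d$, define the coordinatewise rounding

$$
Q_{\rho,\xi}(x):=\frac{\rho}{\sqrt d}\left\lfloor\frac{\sqrt d}{\rho}\,x+\xi\right\rfloor .
$$

> **Algorithm 3: Outer loop**
>
> Set $q=\sqrt{\mu/(\mu+\tau)}$ under Assumption 1 and $q=\mu/(\mu+\tau)$ under Assumption 2. Set $v_0=x_0$, $R_t=(1-q/4)^tR$, $\rho_t=qR_t/4$ and $T=\lceil\frac4q\ln\frac2{q\varepsilon}\rceil$.
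>
> For $t=0,\dots,T-1$:
>
> 1. Set $y_t=(x_t+qv_t)/(1+q)$ under Assumption 1, and $y_t=x_t$ under Assumption 2.
> 2. Draw $\xi_t$ uniformly from $[0,1)^d$. Using fresh coins, set $x_{t+1}=Q_{\rho_t,\xi_t}(\mathrm{Solve}(y_t))$.
> 3. Set $v_{t+1}=x_t+(x_{t+1}-x_t)/q$.
>
> Return $x_T$.

The parameters are:

| Schedule | Depth $h$ | $s$ | Blocks $m$ |
|---|---|---|---|
| Narrow | $\lceil\sqrt\ell\,\rceil$ | $11\cdot2^h$ | $2^h-1$ |
| Wide | $\lceil\ell/\log_2\ell\rceil$ | $11\ell$ | $2h$ |

In both cases, put $k=\lfloor n/(2m)\rfloor$ and $K=k/s^2$.

If $K\ge4$, run Algorithm 3 with the value of $\tau$ corresponding to this $K$. That is, $\tau=L/(K-1)$ under Assumption 1 and $\tau=L/(\sqrt K-1)$ under Assumption 2. If $K<4$, then $n$ is small enough that a full-batch method, specified in Appendix A.5, already meets the bounds.

### 5.3 Justifying the Design Choices

**Effect of cross-fitting.** One step contracts the held-out risk. It requires no bound on the error of a component at a point built from that component's position.

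**Proposition 2.** Suppose that $s\ge4$, $k\ge s^2K$ and $|S|+k\le n/2$, and that each nonempty $S_a$ has at least $k$ elements. Suppose that each $p_a$ is built from $S\setminus S_a$ and has $\mathcal R(p_a)\le r$. Then the output of Algorithm 1 is built from $S\cup U$ and has held-out risk at most $11r/s$.

**Effect of recursion.** Each level of the narrow schedule roughly doubles the number of blocks, but divides the risk by $s/11$. Balancing these two effects gives the factor $2^{O(\sqrt\ell)}$.

**Proposition 3.** For every deterministic $y$ and either schedule,

$$
\mathbb E\|\mathrm{Solve}(y)-J(y)\|^2\le K(11/s)^h\,\|y-J(y)\|^2 .
$$

**Effect of rounding.** Proposition 3 does not apply to a point $y$ that depends on $\pi$. We therefore compare Algorithm 3 with its *ideal run*, which uses the same $\xi_t$ but replaces Solve by $J$. The ideal run is independent of $\pi$, and it converges despite the rounding.

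**Proposition 4.** For every realization of the $\xi_t$, the ideal run satisfies

$$
\max\{\|x_t-x^\star\|,\ \|y_t-x^\star\|\}\le\sqrt2\,R_t/q .
$$

Theorem 1 follows by showing that the two runs coincide with high probability.

### 5.4 Extension to Convex Objectives

**Corollary 1.** Suppose that the $f_i$ are convex and $L$-smooth, and that $F$ has a minimizer within distance $R$ of $x_0$. Let $0<\gamma<LR^2$. With one shuffle and probability at least $1-\delta$, a point with $F(x)-\min F\le\gamma$ can be found using

$$
2^{O(\sqrt\ell)}\left(n+\sqrt{nLR^2/\gamma}\right)
$$

gradients, where $\ell=O(\log(2ndLR^2/(\gamma\delta)))$.

## 6 Conclusion and Future Work

Up to a subpolynomial factor, a single random permutation supplies all the randomness needed for optimal finite-sum optimization. The remaining gap is $2^{O(\sqrt\ell)}$ in gradient evaluations and polylogarithmic in passes. We do not know whether the first gap can be made polylogarithmic, or whether the dependence on $\log d$ can be removed. The constants are large, so the theorem determines what the access model permits and does not yet give a practical method. Whether unmodified SVRG attains its independent-sampling rate under one shuffle is not decided here.

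## A Proofs of Main Results

### A.1 Preliminaries

We use the following standard facts (Bauschke and Combettes, 2017).

- Proximal maps and $J$ are firmly nonexpansive, and $J(x^\star)=x^\star$. In particular, $\|y-J(y)\|\le\|y-x^\star\|$.
- Strong monotonicity gives $\|J(y)-x^\star\|\le\frac{\tau}{\tau+\mu}\|y-x^\star\|$.
- Under Assumption 1, the Moreau envelope $M(y)=\min_x\{F(x)+\frac\tau2\|x-y\|^2\}$ is $\tau$-smooth and $\frac{\mu\tau}{\mu+\tau}$-strongly convex. Its minimizer is $x^\star$, and $J(y)=y-\nabla M(y)/\tau$.

**Lemma 1.** Let $V_1,\dots,V_N$ be fixed vectors with mean $\bar V$. Let $V_A$ be their mean over a uniformly random subset $A$ of size $b\ge1$. Then

$$
\mathbb E\|V_A-\bar V\|^2\le\frac1b\cdot\frac1N\sum_i\|V_i\|^2 .
$$

*Proof.* The case $N=1$ is trivial. Otherwise the left side equals $\frac{N-b}{b(N-1)}\cdot\frac1N\sum_i\|V_i-\bar V\|^2$. ∎

**Lemma 2.** We always have $\|Q_{\rho,\xi}(x)-x\|\le\rho$. For fixed $x,x'$ and uniform $\xi$,

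$$
\Pr[Q_{\rho,\xi}(x)\ne Q_{\rho,\xi}(x')]\le d\,\|x-x'\|/\rho .
$$

*Proof.* Each coordinate moves by at most $\rho/\sqrt d$. The two roundings differ in coordinate $j$ with probability at most $\sqrt d\,|x_j-x'_j|/\rho$. Sum over $j$ and use $\|\cdot\|_1\le\sqrt d\,\|\cdot\|$. ∎

### A.2 Recursion for the Held-Out Risk: Proof of Proposition 2

By Remark 1, $g$ is built from $S$. Hence $w_t$ is built from $S\cup\{u_0,\dots,u_{t-1}\}$, and the output is built from $S\cup U$.

Put $\sigma^2:=K\tau r$. By (1) and Definition 1,

$$
\mathbb E\|p_1-z\|^2\le r/\tau,\qquad \mathbb E\|\Delta_{\pi(c)}(p_a)\|^2\le\sigma^2\quad\text{for all }c\in S_a\cup P. \tag{2}
$$

**Step 1: error of the cross-fitted gradient.** The sets $P,S_1,\dots,S_W$ partition $[n]$, so

$$
\bar H(z)=H_P(z)+\sum_a\frac{|S_a|}n\big[H_{S_a}(z)-H_P(z)\big].
$$

Subtracting this from the definition of $g$ gives

$$
g-\bar H(z)=\Delta_P(p_1)+B,\qquad B:=\sum_aB_a,\qquad B_a:=\frac{|S_a|}n\big[\Delta_{S_a}(p_a)-\Delta_P(p_a)\big].
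$$

Fix a nonempty $S_a$. Condition on $\pi|_{S\setminus S_a}$ and on all coins used to construct the inputs. Then $p_a$ and the set $\pi(S_a\cup P)$ are fixed, and $\pi(S_a)$ is a uniformly random subset of that set. Moreover,

$$
\Delta_{S_a}-\Delta_P=\frac{|S_a|+|P|}{|P|}\big(\Delta_{S_a}-\Delta_{S_a\cup P}\big),
$$

and the prefactor is at most $2$ because $|P|\ge n/2$. Lemma 1, (2) and $|S_a|\ge k$ yield

$$
\big(\mathbb E\|B_a\|^2\big)^{1/2}\le\frac{2|S_a|}{n}\cdot\frac{\sigma}{\sqrt k}.
$$

By Minkowski's inequality and $|S|\le n/2$,

$$
\mathbb E\|B\|^2\le\sigma^2/k. \tag{3}
$$

This step needs no independence among the $B_a$.

**Step 2: noise in the inner loop.** Write $i_t=\pi(u_t)$. The direction used at step $t$ equals

$$
\bar H(z)+\Delta_{i_t}(w_t)+\zeta_t,\qquad \zeta_t:=\Delta_P(p_1)-\Delta_{i_t}(p_1)+B .
$$

Let $\mathcal F_t$ be generated by the input coins and by $\pi$ restricted to $S\cup\{u_0,\dots,u_{t-1}\}$. The vectors $w_t$, $B$ and $\Delta_P(p_1)$ are $\mathcal F_t$-measurable.

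Let $P_t=P\setminus\{u_0,\dots,u_{t-1}\}$. Given $\mathcal F_t$, the index $i_t$ is uniform on $\pi(P_t)$. Therefore

$$
\bar\zeta_t:=\mathbb E[\zeta_t\mid\mathcal F_t]=\Delta_P(p_1)-\Delta_{P_t}(p_1)+B .
$$

Given $\mathcal F_0$, both $\pi(P_t)$ and $\{i_t\}$ are uniformly random subsets of $\pi(P)$. Their sizes are $|P_t|\ge n/2\ge k$ and $1$. Lemma 1, (2) and (3) give

$$
\mathbb E\|\bar\zeta_t\|^2\le\frac{4\sigma^2}k,\qquad \mathbb E\|\zeta_t\|^2\le2\sigma^2+\frac{2\sigma^2}{k}\le4\sigma^2. \tag{4}
$$

**Step 3: descent.** We have $z=\operatorname{prox}_{\eta\psi}(z-\eta\bar H(z))$. Nonexpansiveness and (1) imply

$$
\|w_{t+1}-z\|^2\le\|w_t-z\|^2-2\eta(1-\eta K\tau)\,e_{i_t}(w_t)-2\eta\langle\zeta_t,w_t-z\rangle+2\eta^2\|\zeta_t\|^2 .
$$

Here $\eta K\tau=1/s\le1/4$. In expectation, we may replace $\zeta_t$ by $\bar\zeta_t$ in the inner product. Young's inequality and (1) give

$$
2|\langle\bar\zeta_t,w_t-z\rangle|\le\frac\tau2\|w_t-z\|^2+\frac2\tau\|\bar\zeta_t\|^2\le\frac12e_{i_t}(w_t)+\frac2\tau\|\bar\zeta_t\|^2 .
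$$

Combining these bounds with (4),

$$
\mathbb E\,e_{i_t}(w_t)\le\frac{\mathbb E\|w_t-z\|^2-\mathbb E\|w_{t+1}-z\|^2}{\eta}+\frac{8\sigma^2}{\tau k}+8\eta\sigma^2 .
$$

Average over $t$, and use (2), $k\ge s^2K$ and $s\ge4$:

$$
\frac1k\sum_{t<k}\mathbb E\,e_{i_t}(w_t)\le r\left(\frac{sK}k+\frac{8K}k+\frac8s\right)\le\frac{11r}s. \tag{5}
$$

**Step 4: a held-out position.** Fix $c\notin S\cup U$. Both $c$ and $u_t$ lie in $P_t$, so $\pi(c)$ and $i_t$ have the same law given $\mathcal F_t$. Thus $\mathbb E\,e_{\pi(c)}(w_t)=\mathbb E\,e_{i_t}(w_t)$. Since the output index is uniform and independent, the left side of (5) is the held-out risk of the output. ∎

### A.3 Proof of Proposition 3

Say that $C$ has level $j$ if $|C|=2^j-1$ in the narrow schedule, or $|C|=2j$ in the wide schedule. We claim that $p_C$ is built from $\bigcup_{c\in C}U_c$ and that

$$
\mathcal R(p_C)\le(11/s)^jK\tau\|y-z\|^2 .
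$$

At level $0$, this follows from (1).

At level $j\ge1$, both schedules pair each set $S_a$ with a point of level $j-1$ built from $S\setminus S_a$. Each nonempty $S_a$ is a union of blocks, and $|S|+k\le mk\le n/2$. Proposition 2 therefore proves the claim at level $j$.

At level $h$, apply the first inequality of (1). ∎

### A.4 Proof of Proposition 4

Under Assumption 2, Lemma 2 and the contraction of $J$ give

$$
\|x_{t+1}-x^\star\|\le(1-q)\|x_t-x^\star\|+qR_t/4 .
$$

Hence $\|x_t-x^\star\|\le R_t$ by induction, and $y_t=x_t$.

Under Assumption 1, we use the usual potential for accelerated gradient descent (Nesterov, 2004). For the analysis, translate so that $x^\star=0$ and $M(0)=0$. Set

$$
\alpha=q^2\tau,\qquad \Phi(x,v)=M(x)+\frac\alpha2\|v\|^2 .
$$

Then $M$ is $\alpha$-strongly convex.

**An exact step.** Let $y=(x+qv)/(1+q)$, $g=\nabla M(y)$ and $u=(1-q)v+qy$. Without rounding, the next state is

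$$
x^+=y-g/\tau,\qquad v^+=x+(x^+-x)/q=u-(q/\alpha)g .
$$

Smoothness, convexity and strong convexity give

$$
\begin{aligned}
M(x^+)&\le M(y)-\frac{\|g\|^2}{2\tau},\\
M(y)&\le(1-q)\big[M(x)+\langle g,y-x\rangle\big]+q\Big[\langle g,y\rangle-\frac\alpha2\|y\|^2\Big],\\
\frac\alpha2\|v^+\|^2&\le\frac\alpha2\big[(1-q)\|v\|^2+q\|y\|^2\big]-q\langle g,u\rangle+\frac{\|g\|^2}{2\tau}.
\end{aligned}
$$

Since $y-x=q(v-y)$, we have $(1-q)(y-x)+qy-qu=0$. Adding the three inequalities yields

$$
\Phi^+:=\Phi(x^+,v^+)\le(1-q)\Phi(x,v).
$$

**The rounding error.** Rounding changes the state to $(x^++\omega,\ v^++\omega/q)$, with $\|\omega\|\le\rho$. Using $\|\nabla M(x^+)\|^2\le2\tau M(x^+)$,

$$
\Phi(x^++\omega,v^++\omega/q)\le\Phi^++\rho\sqrt{2\tau}\left(\sqrt{M(x^+)}+\sqrt{\alpha/2}\,\|v^+\|\right)+\tau\rho^2\le\big(\sqrt{\Phi^+}+\sqrt\tau\rho\big)^2 .
$$

Consequently, $\Phi_t:=\Phi(x_t,v_t)$ satisfies

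$$
\sqrt{\Phi_{t+1}}\le(1-q/2)\sqrt{\Phi_t}+\sqrt\tau\,qR_t/4 .
$$

Since $\Phi_0\le\tau R^2$, induction gives $\Phi_t\le\tau R_t^2$. Both $\|x_t\|$ and $\|v_t\|$ are therefore at most $\sqrt{2\Phi_t/\alpha}\le\sqrt2R_t/q$. The same bound holds for their convex combination $y_t$. ∎

### A.5 Convergence Rate: Proof of Theorem 1

**Correctness when $K\ge4$.** In this case $\tau\le L$. Hence $1/q\le2\kappa$ and $T\le9\kappa\ln(4\kappa/\varepsilon)$. Both parameter choices satisfy $(11/s)^h\le2^{-\ell}$. Since $K\le n$,

$$
\theta:=\sqrt{K(11/s)^h}\le\frac{\delta}{216\,d\,\kappa^3\ln(4\kappa/\varepsilon)} .
$$

Let $y_t$ denote the points of the ideal run. Let $\mathrm{Solve}_t$ denote Algorithm 2 with the permutation $\pi$ and the coins assigned to iteration $t$. Define the event

$$
\mathcal E_t:=\big\{Q_{\rho_t,\xi_t}(\mathrm{Solve}_t(y_t))\ne Q_{\rho_t,\xi_t}(J(y_t))\big\}.
$$

The ideal point $y_t$ is a function of $\xi_0,\dots,\xi_{t-1}$. It is therefore independent of $\pi$, of $\xi_t$, and of the coins of iteration $t$. Condition on $y_t$, and apply Lemma 2 followed by Propositions 3 and 4:

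$$
\Pr(\mathcal E_t)\le\frac{d\,\theta}{\rho_t}\,\mathbb E\|y_t-J(y_t)\|\le\frac{4d\,\theta}{qR_t}\cdot\frac{\sqrt2R_t}{q}\le24\,d\,\kappa^2\theta .
$$

This bound does not condition on the success of earlier iterations. A union bound gives $\Pr(\bigcup_{t<T}\mathcal E_t)\le\delta$.

If no $\mathcal E_t$ occurs, the actual and ideal runs coincide, by induction on $t$. Proposition 4 then gives

$$
\|x_T-x^\star\|\le\frac{\sqrt2}{q}\,e^{-qT/4}R\le\varepsilon R .
$$

**Cost when $K\ge4$.** The narrow schedule executes Algorithm 1 exactly $m$ times per call, so it uses $2m$ passes. Each visit needs at most two evaluations. The vector $g$ is a running sum whose coefficients depend only on positions. Depth-first evaluation therefore stores $O(h)$ vectors.

The wide schedule uses $2h=m$ passes per call. There are at most $4^h$ points at each level, so it uses $O(4^h)$ vectors and evaluations per visit.

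Since $k\ge n/(4m)$, we have $K\ge n/(4ms^2)$. Under Assumption 1, $1/q\le1+\sqrt{2\kappa/K}$. Under Assumption 2, $1/q\le1+2\kappa/\sqrt K$. In both cases,

$$
1/q\le1+4s\sqrt m\,\chi .
$$

The total number of passes is at most

$$
2mT=O\big(m^{3/2}s\,(1+\chi)\log(2\kappa/\varepsilon)\big). \tag{6}
$$

The factor $m^{3/2}s$ is $2^{O(\sqrt\ell)}$ for the narrow schedule and $O(\ell^{5/2})$ for the wide schedule.

**The case $K<4$.** Here $n<2m(k+1)\le10ms^2$. We use full-batch evaluations, each costing one pass and $O(1)$ vectors.

Under Assumption 1, FISTA guarantees $F(x_t)-F(x^\star)\le2L\|x_0-x^\star\|^2/(t+1)^2$ (Beck and Teboulle, 2009). Restarting it every $\lceil4\sqrt\kappa\rceil$ steps halves the distance to $x^\star$.

Under Assumption 2, use the method of Tseng (2000) with $\eta=1/(2L)$:

$$
w=\operatorname{prox}_{\eta\psi}(x-\eta\bar G(x)),\qquad x^+=w-\eta(\bar G(w)-\bar G(x)).
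$$

Since $(x-x^+)/\eta\in(\bar G+\partial\psi)(w)$, strong monotonicity and the Lipschitz bound give

$$
\|x^+-x^\star\|^2\le\|x-x^\star\|^2-\tfrac34\|x-w\|^2-\tfrac1\kappa\|w-x^\star\|^2\le\big(1-\tfrac3{8\kappa}\big)\|x-x^\star\|^2 .
$$

In either case, $O(\sqrt n\,\chi\log(2/\varepsilon))$ passes suffice. Since $\sqrt n\le s\sqrt{10m}$, this is within (6). ∎

### A.6 Proof of Proposition 1

In this proof, subscripts denote coordinates, with the convention $x_0=1$. Put $\beta=(L-\mu)/4$, and let $\lambda\in(0,1)$ solve

$$
\frac{(1-\lambda)^2}{\lambda}=\frac{\mu n}{\beta b}.
$$

Give every component the term $\frac\mu2\|x\|^2$. To each component of the first group, add

$$
\frac\beta2\sum_{j\le d,\ j\text{ odd}}(x_j-x_{j-1})^2+\frac\beta2(1-\lambda)x_d^2 .
$$

To each component of the second group, add

$$
\frac\beta2\sum_{2\le j\le d,\ j\text{ even}}(x_j-x_{j-1})^2 .
$$

All components are $L$-smooth and $\mu$-strongly convex. Substitution in the optimality conditions shows that $x^\star_j=\lambda^j$.

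Suppose that all vectors seen so far are supported on a prefix of the coordinates. The first group can extend this prefix only from even length to the next odd length. The second group can extend it only from odd length to the next even length. Other components cannot extend it. Each pass thus adds at most two coordinates.

After $N$ passes, since $d=4N$,

$$
\frac{\|x-x^\star\|^2}{\|x^\star\|^2}\ge\frac{\sum_{j=2N+1}^{4N}\lambda^{2j}}{\sum_{j=1}^{4N}\lambda^{2j}}=\frac{\lambda^{4N}}{1+\lambda^{4N}}\ge\frac{\lambda^{4N}}2 .
$$

Finally,

$$
\ln(1/\lambda)\le\frac{1-\lambda}{\sqrt\lambda}=2\sqrt{\frac{n}{b(\kappa-1)}},
$$

which gives the claim. ∎

### A.7 Proof of Corollary 1

Put $\mu=\gamma/R^2$ and add $\frac\mu2\|x-x_0\|^2$ to $\psi$. Call the resulting objective $F_\mu$. Its minimizer $x_\mu$ satisfies $\|x_\mu-x_0\|\le R$, and $\min F_\mu\le\min F+\gamma/2$.

Apply the narrow schedule with $\varepsilon=\sqrt{\gamma/(LR^2)}$ to obtain $x$. One further pass computes a proximal gradient step $x^+$ for $F_\mu$, with step size $1/L$. This step satisfies

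$$
F_\mu(x^+)-\min F_\mu\le\frac L2\|x-x_\mu\|^2\le\frac\gamma2 .
$$

Since $F\le F_\mu$, the point $x^+$ has the required accuracy. The cost follows from Theorem 1 with $\kappa=LR^2/\gamma$. The factor $\log(2\kappa/\varepsilon)=O(\ell)$ is absorbed into $2^{O(\sqrt\ell)}$. ∎
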